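# An Exact Condition for the Method of Characteristics in Convex Hamilton-Jacobi Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Value functions generated by a time-independent Lagrangian that is proper, lower semicontinuous and jointly convex are studied without the growth conditions of Rockafellar and Wolenski. Their subgradients are shown to be transported by the Hamiltonian flow, for all closed proper convex initial costs, if arcs of finite cost avoid the boundary of the implicit state constraint and dual arcs do so uniformly. When primal and dual arcs of finite cost exist, this condition is also necessary for such transport to hold in both directions of time. The condition implies the subgradient Hamilton-Jacobi equation. It is met by every finite concave-convex Hamiltonian, and also by certain Lagrangians with state constraints or without coercivity. For finite Hamiltonians, conjugacy and epi-continuity of the value functions persist up to a positive time that is determined exactly.

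**Keywords.** Convex value functions, method of characteristics, subgradient Hamilton-Jacobi equations, problems of Bolza, duality, state constraints.

**AMS subject classification.** Primary: 49L25. Secondary: 49N15, 49J52.

## 1. Introduction

An initial cost $g:\mathbb R^n\to(-\infty,\infty]$ and a Lagrangian $L:\mathbb R^n\times\mathbb R^n\to(-\infty,\infty]$ determine the value function

$$V(\tau,\xi):=\inf\{J_\tau(x)\mid x(\tau)=\xi\},\qquad J_\tau(x):=g(x(0))+\int_0^\tau L(x(t),\dot x(t))\,dt, \tag{1.1}$$

where $x$ ranges over absolutely continuous arcs and $V(0,\cdot)=g$. The associated Hamiltonian is

$$H(x,y):=\sup_v\{\langle v,y\rangle-L(x,v)\}. \tag{1.2}$$

For convex $g$ and jointly convex $L$, Rockafellar and Wolenski [1] discovered that the method of characteristics is valid globally. The graph of the subgradient mapping of $V_\tau=V(\tau,\cdot)$ is the image of the graph of $\partial g$ under the Hamiltonian flow. From this they derived a subgradient Hamilton-Jacobi equation. Besides convexity, they assume that

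$$\operatorname{dist}(0,\operatorname{dom}L(x,\cdot))\le\rho(1+|x|),\qquad L(x,v)\ge\theta(\max\{0,|v|-\alpha|x|\})-\beta|x| \tag{1.3}$$

for some constants $\rho,\alpha,\beta$ and a superlinear function $\theta$. These are their conditions (A2) and (A3). They force $H$ to be finite and further restrict its growth. In particular they exclude all state constraints, and even a constraint as simple as $\dot x_2\ge x_1^2$.

The aim of this paper is to find out what can replace (1.3). It turns out that no growth condition at infinity is needed. What matters is whether arcs of finite cost can reach the boundary of the set of states that $L$ allows, together with the same question for the dual Lagrangian. We give a condition of this kind that is sufficient. Outside a degenerate case it is also necessary, if the method is to apply to terminal costs as well as initial costs.

The background is Rockafellar's duality theory for convex problems of Bolza [2], [3], [4], and his study of the semigroups that such problems generate [5]. Galbraith [6] subsequently proved uniqueness results for the Hamilton-Jacobi equation, a subject we do not take up. In the presence of state constraints, the established approach is to enlarge the space of arcs to functions of bounded variation; see Rockafellar [7] and Pennanen and Perkkiö [8]. The closest work to ours is that of Hermosilla and Wolenski [9], who obtained a method of characteristics in that enlarged setting, without coercivity. A version for stochastic difference equations, under qualification conditions, is in [10]. Our results do not contain those of [9], where arcs may jump. They determine instead when the original theorem, with its original arcs and dynamics, is true.

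Our use of a perturbation function to produce a multiplier comes from [2], [4]. For finite $H$, one could alternatively apply the duality theorem of [4] after checking its constraint qualification. For infinite $H$ the multiplier is initially only of bounded variation, and a minimizing arc is not known to exist. We deal with these two difficulties by a mollification argument and a stopping argument.

## 2. Hypotheses and Main Results

We use the terminology of [11], [12], and write $\mathbb B$ for the closed unit ball. Subgradient sets are empty at points where the function is not finite. Two assumptions are kept from [1].

**Basic Assumptions.**

(A0) *The function $g$ is proper, lsc and convex on $\mathbb R^n$.*

(A1) *The function $L$ is proper, lsc and convex on $\mathbb R^n\times\mathbb R^n$.*

Since $L$ has an affine minorant, $J_\tau$ is well defined with values in $(-\infty,\infty]$. Each $V_\tau$ is convex, though possibly improper. The dual Lagrangian

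$$\tilde L(y,w):=L^*(w,y)=\sup_x\{\langle x,w\rangle+H(x,y)\} \tag{2.1}$$

also satisfies (A1), and its own dual is $L$. Replacing $(g,L)$ by $(g^*,\tilde L)$ in (1.1) defines $\tilde J_\tau$ and $\tilde V$.

A *Hamiltonian trajectory* is a pair of arcs satisfying

$$\dot x(t)\in\partial_yH(x(t),y(t)),\qquad -\dot y(t)\in\tilde\partial_xH(x(t),y(t))\quad\text{for a.e. }t, \tag{2.2}$$

where $\tilde\partial_x$ denotes upper subgradients of the concave function $H(\cdot,y)$. The set $S_\tau(\xi_0,\eta_0)$ consists of the endpoints of all trajectories over $[0,\tau]$ that start at $(\xi_0,\eta_0)$. A trajectory starting in $\operatorname{gph}\partial g$ will be called a *characteristic*. We put

$$M_\tau:=S_\tau(\operatorname{gph}\partial g).$$

The implicit primal and dual state constraints, and their interiors, are

$$X:=\{x\mid L(x,\cdot)\not\equiv\infty\},\quad Y:=\{y\mid\tilde L(y,\cdot)\not\equiv\infty\},\quad \Omega:=\operatorname{int}X,\quad\tilde\Omega:=\operatorname{int}Y.$$

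Arcs are always defined on compact intervals of positive length. With $L_+=\max\{L,0\}$, the *size* of an arc is

$$N(x):=\max_t|x(t)|+\int\big(|\dot x|+L_+(x,\dot x)\big)\,dt.$$

The arc is *admissible* if $N(x)<\infty$, or equivalently $\int L(x,\dot x)\,dt<\infty$. Admissible arcs lie in $\operatorname{cl}X$. The same terms apply to $\tilde L$, whose arcs we call *dual* arcs.

**Definition 2.1** (boundary avoidance). *The Lagrangian $L$ avoids the boundary if every admissible arc lies entirely in $\Omega$. It avoids the boundary uniformly if, for every $\tau>0$ and $c>0$, some compact subset of $\Omega$ contains all arcs on $[0,\tau]$ with $N(x)\le c$.*

Our replacements for (1.3) are the following.

(B1) *$L$ avoids the boundary.*

(B2) *$\tilde L$ avoids the boundary (of $Y$) uniformly.*

Both hold trivially when $X=Y=\mathbb R^n$. As we shall see in §3, this is exactly the case of finite $H$.

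Problems with a terminal cost are converted to the form (1.1) by passing to the *reversed* Lagrangian $L^-(x,v):=L(x,-v)$, whose dual is $\tilde L(-y,w)$. Reversal replaces primal arcs $x(t)$ by $x(-t)$ and dual arcs $y(t)$ by $-y(-t)$. It therefore preserves (B1) and (B2), just as it preserves (1.3).

**Theorem 2.2** (exact condition for the evolution of subgradients). *Assume (A1). If (B1) and (B2) hold, then*

$$\operatorname{gph}\partial V_\tau=S_\tau(\operatorname{gph}\partial g)\quad\text{for all }\tau\ge0\text{ and all }g\text{ satisfying (A0)}, \tag{2.3}$$

*and the same is true for $L^-$. Conversely, suppose that $L$ and $\tilde L$ each have at least one admissible arc. If (2.3) holds for both $L$ and $L^-$, then (B1) and (B2) hold.*

This theorem, which is proved in §5, extends [1; Theorem 2.4]. The proviso in the converse only sets aside Lagrangians for which both sides of (2.3) may be empty whenever $\tau>0$.

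For the next statement, recall that $p\in\hat\partial f(z)$ means $f(z')\ge f(z)+\langle p,z'-z\rangle+o(|z'-z|)$. The general subgradients $p\in\partial f(z)$ are the limits of vectors $p^\nu\in\hat\partial f(z^\nu)$ with $z^\nu\to z$ and $f(z^\nu)\to f(z)$.

**Theorem 2.3** (Hamilton-Jacobi equation). *Under (A0), (A1), (B1) and (B2), one has for every $\tau>0$ that*

$$(\sigma,\eta)\in\partial V(\tau,\xi)\iff(\sigma,\eta)\in\hat\partial V(\tau,\xi)\iff\eta\in\partial V_\tau(\xi),\ \ \sigma=-H(\xi,\eta). \tag{2.4}$$

This extends [1; Theorem 2.5] and is proved in §7.

Without (1.3), the value function may cease to be proper after a finite time. That time can be found from feasibility alone. Define the *lifespan*

$$T:=\sup\{\tau>0\mid J_\tau\not\equiv\infty\text{ and }\tilde J_\tau\not\equiv\infty\},$$

with $T=0$ if there is no such $\tau$. The remaining results are proved in §6.

**Theorem 2.4** (lifespan and conjugacy). *Under (A0), (A1), (B1) and (B2), one has for $\tau>0$ that*

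$$V_\tau\text{ is proper}\iff M_\tau\ne\emptyset\iff\tau<T. \tag{2.5}$$

*Suppose in addition that $L$ avoids the boundary uniformly. Then for $\tau\in(0,T)$ the functions $\operatorname{cl}V_\tau$ and $\operatorname{cl}\tilde V_\tau$ are proper, are conjugate to each other, and depend epi-continuously on $\tau$. Moreover $\operatorname{gph}\partial(\operatorname{cl}V_\tau)=M_\tau$.*

The closures cannot be omitted in general (Example 6.3), but they can when $H$ is finite.

**Theorem 2.5** (finite Hamiltonians). *Assume (A0), (A1), and that $H$ is finite. Then (2.3) and (2.4) hold, and $T>0$. For $\tau\in[0,T)$, the functions $V_\tau$ and $\tilde V_\tau$ are proper, lsc, conjugate to each other, and epi-continuous in $\tau$. The infima defining them are attained whenever finite.*

Every finite concave-convex function is the Hamiltonian of a Lagrangian satisfying (A1); see [1; proof of Theorem 2.3]. Theorem 2.5 thus applies to all such functions. We can also say exactly when the conclusions of [1; Theorems 2.1 and 2.4] hold together for all time. Only the forward direction of time is involved here.

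**Corollary 2.6** (global propagation). *Under (A1), the following are equivalent.*

(a) *Property (2.3) holds, and $V_\tau$ is proper for all $\tau\ge0$ and all $g$ satisfying (A0).*

(b) *For every $a\in\mathbb R^n$ and $\tau>0$, both $L$ and $\tilde L$ have admissible arcs on $[0,\tau]$ starting at $a$.*

*In that case $H$ is finite, and Theorem 2.5 applies with $T=\infty$ for every $g$.*

## 3. Elaboration of the Boundary Conditions

From now on (A0) and (A1) are in force. By (1.2) and (2.1),

$$L(x,v)\ge\langle v,y\rangle-H(x,y),\qquad\tilde L(y,w)\ge\langle x,w\rangle+H(x,y). \tag{3.1}$$

These inequalities show that $H$ is finite on $X\times Y$. Conversely, if $H$ is finite everywhere, then $X=\mathbb R^n$ by (1.2). Also $Y=\mathbb R^n$ by (2.1), because a finite concave function has an affine majorant.

On $\Omega\times\tilde\Omega$ the function $H$ is locally Lipschitz continuous. Its partial subgradient mappings there are locally bounded, have closed graph, and have nonempty compact convex values [11; §35]. By the existence theorem for such differential inclusions [13; Chapter 2], a Hamiltonian trajectory issues from every point of $\Omega\times\tilde\Omega$. Trajectories lying in that set are Lipschitz continuous.

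We first recall the standard verification argument of [2], [3].

**Lemma 3.1** (verification). *All arcs $x,y$ on $[0,\tau]$ satisfy*

$$J_t(x)+\tilde J_t(y)\ge\langle x(t),y(t)\rangle\quad\text{for }0\le t\le\tau. \tag{3.2}$$

*Both components of a Hamiltonian trajectory are admissible. Along a characteristic, equality holds in (3.2), and*

$$V_t(x(t))=J_t(x),\quad\tilde V_t(y(t))=\tilde J_t(y),\quad y(t)\in\partial V_t(x(t)),\quad x(t)\in\partial\tilde V_t(y(t)).$$

**Proof.** Fenchel's inequality gives $L(x,\dot x)+\tilde L(y,\dot y)\ge\frac d{dt}\langle x,y\rangle$. By (3.1), equality holds a.e. exactly when (2.2) does. In that case both terms on the left are integrable, since each has an integrable minorant. Integrate and add the inequality $g(x(0))+g^*(y(0))\ge\langle x(0),y(0)\rangle$. This yields (3.2), with equality along characteristics. The remaining assertions follow by varying one arc in (3.2) while keeping the other fixed. ∎

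Under (B1) and (B2), therefore, all Hamiltonian trajectories lie in $\Omega\times\tilde\Omega$, and each can be prolonged beyond its terminal time.

**Lemma 3.2** (velocity selection). *There is a smooth mapping $f:\Omega\to\mathbb R^n$ such that $L(x,f(x))$ is bounded above on compact subsets of $\Omega$. Moreover:*

(a) *An admissible arc can be prolonged admissibly beyond any endpoint lying in $\Omega$.*

(b) *If $\tilde K$ is compact, $\rho>0$ and $\tilde K+\rho\mathbb B\subset\tilde\Omega$, there is a constant $C$ such that*

$$L(x,v)\ge\langle v,y\rangle+\rho|v|-C(1+|x|)\quad\text{for all }x,v\text{ and all }y\in\tilde K. \tag{3.3}$$

**Proof.** Each point of $\Omega$ is interior to an $n$-simplex with vertices $x_i\in X$. Choose $v_i$ with $L(x_i,v_i)<\infty$. The affine mapping that sends each $x_i$ to $v_i$ has the required bound on the simplex, by convexity. A locally finite smooth partition of unity combines these mappings into $f$, and convexity in $v$ preserves the local bounds.

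For (a), solve $\dot x=f(x)$. For (b), let $\tilde f$ be the corresponding mapping for $\tilde L$. Choose a unit vector $e$ with $\langle v,e\rangle=|v|$, put $y'=y+\rho e$, and use

$$L(x,v)\ge\langle v,y'\rangle+\langle x,\tilde f(y')\rangle-\tilde L(y',\tilde f(y')).\qquad∎$$

**Lemma 3.3** (perturbation of an interior arc). *Let $\bar x$ be an admissible arc on $[0,\tau]$ lying in $\Omega$. There exist $\rho>0$, a constant $C$, an integrable function $k$, and a mapping $F(t,z)$ with the following properties. The mapping $F$ is measurable in $t$ and Lipschitz continuous in $z\in\mathbb R^n$ with constant $k(t)$, it satisfies $F(t,0)=\dot{\bar x}(t)$, and*

$$\int_0^\tau L\big(\bar x(t)+z(t),F(t,z(t))\big)\,dt\le C$$

*for every continuous $z$ with $\max|z|\le\rho$.*

**Proof.** Choose $\rho$ with $\bar x([0,\tau])+\rho\mathbb B\subset\Omega$. For $z\ne0$ put $\lambda=|z|/\rho$, $p=\bar x(t)+\rho z/|z|$, and

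$$F(t,z)=(1-\lambda)\dot{\bar x}(t)+\lambda f(p).$$

The mapping $F(t,\cdot)-\dot{\bar x}(t)$ is positively homogeneous. On the unit sphere, both its norm and its Lipschitz constant are at most a fixed multiple of $1+|\dot{\bar x}(t)|$. This provides $k$. For $|z|\le\rho$ we have $\bar x+z=(1-\lambda)\bar x+\lambda p$, and hence

$$L(\bar x+z,F(t,z))\le L_+(\bar x,\dot{\bar x})+L_+(p,f(p)).$$

The last term is bounded. ∎

The next estimate does the work that (1.3) does in [1].

**Lemma 3.4** (a priori bound). *Let $y$ be a right-continuous function of bounded variation on $[0,\tau]$ with values in a compact subset of $\tilde\Omega$. Suppose that, for some constant $C$,*

$$J_t(x)\ge\langle x(t),y(t)\rangle-C\quad\text{whenever }J_\tau(x)<\infty\text{ and }0\le t<\tau. \tag{3.4}$$

*Then for every $c$, the arcs with $J_\tau(x)\le c$ and $|x(\tau)|\le c$ have uniformly bounded size.*

**Proof.** For such an arc, (3.4) gives

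$$\int_t^\tau L(x,\dot x)\,ds\le c+C-\langle x(t),y(t)\rangle. \tag{3.5}$$

Integration by parts gives

$$\int_t^\tau\langle\dot x,y\rangle\,ds=\langle x(\tau),y(\tau)\rangle-\langle x(t),y(t)\rangle-\int_{(t,\tau]}\langle x,dy\rangle.$$

Insert both relations into the integral of (3.3). The terms $\langle x(t),y(t)\rangle$ cancel. With $\mu=|dy|+ds$, we obtain

$$|x(t)|\le|x(\tau)|+\int_t^\tau|\dot x|\,ds\le A+A\int_{(t,\tau]}|x|\,d\mu, \tag{3.6}$$

where $A$ does not depend on $x$ or $t$. The set $\{t<s_1<\dots<s_j\le\tau\}$ has product measure at most $\mu((0,\tau])^j/j!$. Iterating (3.6) therefore gives $\max|x|\le A\exp(A\mu((0,\tau]))$.

Now (3.6) bounds $\int_0^\tau|\dot x|\,dt$, and (3.5) bounds $\int_0^\tau L\,dt$ from above. Since $L$ has an affine minorant, $\int_0^\tau L_+\,dt$ is bounded too. ∎

For a natural class of state constraints, boundary avoidance reduces to an integral test. The test is of the same kind as Gordon's strong force condition [14].

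**Proposition 3.5** (barrier Lagrangians). *Let $\Omega\ne\mathbb R^n$ be a nonempty open convex set, and let $D(x)=\operatorname{dist}(x,\mathbb R^n\setminus\Omega)$. Let $\beta:(0,\infty)\to(0,\infty)$ be convex and nonincreasing, with $\beta(r)\to\infty$ as $r\searrow0$. For conjugate exponents $p,q\in(1,\infty)$, put*

$$L(x,v)=\tfrac1p|v|^p+\beta(D(x))\ \text{ if }x\in\Omega,\qquad L(x,v)=\infty\ \text{ otherwise}.$$

*Then (A1) and (B2) hold. Condition (B1) holds if and only if $\int_0^1\beta(r)^{1/q}\,dr=\infty$, and in that case $L$ avoids the boundary uniformly.*

**Proof.** Concavity of $D$ on $\Omega$ gives (A1). Since $\tilde L(y,0)\le|y|^q/q$, we have $Y=\mathbb R^n$, which gives (B2).

Suppose the integral diverges, and let $x$ be an arc on $[0,\tau]$ with $N(x)\le c$. At some time $t_0$ we have $\beta(D(x(t_0)))\le c/\tau$. Hence $D(x(t_0))\ge r_0$, where $r_0>0$ depends only on $c/\tau$. Put $P(r)=\int_r^{r_0}\beta(s)^{1/q}\,ds$. As long as $x$ remains in $\Omega$, Young's inequality gives

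$$\Big|\frac d{dt}P(D(x(t)))\Big|\le\beta(D(x))^{1/q}|\dot x|\le L(x,\dot x).$$

Thus $P(D(x(t)))\le c$ on both sides of $t_0$. This keeps $D(x(t))$ above a positive constant depending only on $c$ and $\tau$.

Suppose the integral converges. Take $x_0\in\Omega$ and a nearest point $a$ of the complement. On the segment from $a$ to $x_0$ we have $D(x)=|x-a|=:r$. Traverse this segment with $\dot r=\beta(r)^{1/p}$. The duration is finite, and so is the cost $(1+1/p)\int_0^{D(x_0)}\beta^{1/q}\,dr$. Hence (B1) fails. ∎

Here $L^-=L$, and primal and dual admissible arcs exist. By Theorem 2.2, the integral test is therefore necessary and sufficient for (2.3). For $\beta(r)=r^{-\alpha}$ the test reads $\alpha\ge q$.

## 4. Multipliers for the Bolza Problem

We now construct the function that will become the dual component of a characteristic. No minimizing arc is assumed to exist.

**Proposition 4.1** (interior multipliers). *Assume (B1) and (B2). Let $\tau>0$ and $\eta\in\mathbb R^n$ be such that*

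$$m:=\inf_x\{J_\tau(x)-\langle x(\tau),\eta\rangle\}$$

*is finite. Then there is a right-continuous function $y$ of bounded variation, with values in a compact subset of $\tilde\Omega$, such that*

$$m\le g(x(0))-\langle x(\tau),\eta\rangle+\int_0^\tau\big[L(x,v)+\langle y,\dot x-v\rangle\big]\,dt \tag{4.1}$$

*for every arc $x$ and every integrable $v$. This function satisfies (3.4).*

**Proof.** Fix an arc $\bar x$ with $J_\tau(\bar x)<\infty$, and write $\bar L(t)=L(\bar x(t),\dot{\bar x}(t))$. By (B1), Lemma 3.3 applies to $\bar x$.

*Step 1: existence.* For $b\in\mathcal L^1_n[0,\tau]$ define

$$\varphi(b)=\inf_x\Big\{g(x(0))-\langle x(\tau),\eta\rangle+\int_0^\tau L(x,\dot x+b)\,dt\Big\}.$$

This function is convex, and $\varphi(0)=m$. The solution of

$$\dot z=F(t,z)-\dot{\bar x}-b,\qquad z(0)=0,$$

satisfies $\max|z|\le\|b\|_1\exp\int_0^\tau k\,dt$. The arc $x=\bar x+z$ has $\dot x+b=F(t,z)$. By Lemma 3.3, $\varphi$ is therefore bounded above near $0$.

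A convex function on a Banach space that is finite at a point and bounded above near it has a subgradient there [15; Chapter I]. So there is $y\in\mathcal L^\infty_n[0,\tau]$ with $\varphi(b)\ge m+\int_0^\tau\langle y,b\rangle\,dt$ for all $b$. Taking $b=v-\dot x$ gives (4.1).

*Step 2: bounded variation.* Let $z$ be smooth, with compact support in $(0,\tau)$ and $\max|z|\le\rho$. Apply (4.1) to $x=\bar x+z$ and $v=F(t,z)$. Since $|F(t,z)-\dot{\bar x}|\le\rho k(t)$, we obtain a lower bound for $\int_0^\tau\langle y,\dot z\rangle\,dt$ that is independent of $z$. The distributional derivative of $y$ is thus a finite measure. We take the right-continuous representative of $y$, with $y(\tau)=y(\tau-)$.

*Step 3: the estimate (3.4).* Let $J_\tau(x)<\infty$ and $0\le t<t+h\le\tau$. Let $\theta$ equal $1$ on $[0,t]$, equal $0$ on $[t+h,\tau]$, and be affine in between. Apply (4.1) to the arc $\theta x+(1-\theta)\bar x$, with $v=\theta\dot x+(1-\theta)\dot{\bar x}$. Using convexity of $L$ and letting $h\searrow0$, we get

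$$m\le J_t(x)+\int_t^\tau\bar L\,ds-\langle\bar x(\tau),\eta\rangle-\langle y(t),x(t)-\bar x(t)\rangle.$$

This implies (3.4).

*Step 4: distance from the boundary.* Let $0<\varepsilon<\tau/4$ and $I=[\varepsilon,\tau-\varepsilon]$. Let $\kappa$ be a smooth probability density supported in $(-\varepsilon,\varepsilon)$, and put

$$y_\varepsilon(s)=\int_0^\tau\kappa(t-s)y(t)\,dt\qquad(s\in I).$$

We shall bound the dual cost of $y_\varepsilon$ independently of $\varepsilon$. Take any measurable function $(a,u):I\to\operatorname{dom}L$ with finitely many values, and define

$$\theta(t)=1-\int_I\kappa(t-s)\,ds,$$

$$x(t)=\theta(t)\bar x(t)+\int_I\kappa(t-s)a(s)\,ds,\qquad v(t)=\theta(t)\dot{\bar x}(t)+\int_I\kappa(t-s)u(s)\,ds.$$

Then $0\le\theta\le1$ and $\int_0^\tau|\dot\theta|\,dt\le2$, and $x$ has the same endpoints as $\bar x$. Jensen's inequality and Fubini's theorem give

$$\int_0^\tau L(x,v)\,dt\le\int_0^\tau|\bar L|\,dt+\int_IL(a,u)\,ds,$$

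$$\int_0^\tau\langle y,\dot x-v\rangle\,dt=\int_0^\tau\dot\theta\,\langle y,\bar x\rangle\,dt-\int_I\big[\langle a,\dot y_\varepsilon\rangle+\langle u,y_\varepsilon\rangle\big]\,ds.$$

Substitution in (4.1) yields

$$\int_I\big[\langle a,\dot y_\varepsilon\rangle+\langle u,y_\varepsilon\rangle-L(a,u)\big]\,ds\le C', \tag{4.2}$$

with $C'$ independent of $\varepsilon$, $a$ and $u$.

The function $\tilde L(y,w)$ is the supremum of a countable family of affine functions $\langle a_i,w\rangle+\langle u_i,y\rangle-L(a_i,u_i)$. Choose $(a(s),u(s))$ in (4.2) to maximize the integrand among the first $j$ of these, and let $j\to\infty$. Monotone convergence gives

$$\int_I\tilde L(y_\varepsilon,\dot y_\varepsilon)\,ds\le C'.$$

Also $\max|y_\varepsilon|\le\|y\|_\infty$, and $\int_I|\dot y_\varepsilon|\,ds$ is at most the variation of $y$. The dual arcs $y_\varepsilon$ therefore have uniformly bounded size.

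Cover $I$ by two subintervals of length $\tau/2$ and apply (B2). All the arcs $y_\varepsilon$ lie in one compact set $\tilde K\subset\tilde\Omega$. As $\varepsilon\searrow0$ they converge to $y$ at its continuity points in $(0,\tau)$. One-sided continuity then gives $y(t)\in\tilde K$ for every $t$. ∎

## 5. Hamiltonian Dynamics and Method of Characteristics

Weak convergence of arcs will mean convergence of their initial points together with weak $\mathcal L^1$ convergence of their derivatives. The functionals $J_\tau$ and $\int(|\dot x|+L_+(x,\dot x))\,dt$ are convex, and they are lsc in norm by Fatou's lemma. Hence they are weakly lsc.

**Proposition 5.1** (existence of characteristics). *Assume (B1) and (B2). Let $\tau>0$, let $V_\tau$ be proper, and let $\eta\in\partial(\operatorname{cl}V_\tau)(\xi)$. If either $\xi\in\Omega$ or $L$ avoids the boundary uniformly, then $(\xi,\eta)\in M_\tau$.*

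**Proof.** The number $m$ of Proposition 4.1 equals $(\operatorname{cl}V_\tau)(\xi)-\langle\xi,\eta\rangle$, so it is finite. Let $y$ be the resulting multiplier. Choose admissible arcs $x^\nu$ with

$$x^\nu(\tau)\to\xi,\qquad J_\tau(x^\nu)\to(\operatorname{cl}V_\tau)(\xi).$$

They lie in $\Omega$ by (B1), and Lemma 3.4 gives $N(x^\nu)\le c$ for some $c$. If $L$ avoids the boundary uniformly, it follows that $\xi\in\Omega$. So $\xi\in\Omega$ in both cases.

*Step 1: a bound on velocities.* For an arc $x$ in $\Omega$, put

$$\Phi(x)=g(x(0))-\langle x(\tau),\eta\rangle+\int_0^\tau\big[\langle y,\dot x\rangle-H(x,y)\big]\,dt,$$

$$\Gamma_x(t)=L(x,\dot x)-\langle\dot x,y\rangle+H(x,y)\ge0.$$

Choose a measurable selection $v(t)\in\partial_yH(x(t),y(t))$. It is bounded and satisfies $L(x,v)=\langle v,y\rangle-H(x,y)$. Thus (4.1) gives

$$\Phi(x)\ge m,\qquad\text{while}\qquad J_\tau(x)-\langle x(\tau),\eta\rangle=\Phi(x)+\int_0^\tau\Gamma_x\,dt. \tag{5.1}$$

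Consequently $\Gamma_{x^\nu}\to0$ in $\mathcal L^1$.

Let $\tilde K\subset\tilde\Omega$ be a compact set containing the range of $y$, and take $\rho>0$ with $\tilde K+\rho\mathbb B\subset\tilde\Omega$. For compact $K\subset\Omega$, the function $H$ is bounded on $K\times\tilde K$. By (3.3), there is then a constant $k_K$ such that

$$|\dot x^\nu(t)|\le k_K+\rho^{-1}\Gamma_{x^\nu}(t)\quad\text{for a.e. }t\text{ with }x^\nu(t)\in K. \tag{5.2}$$

*Step 2: confinement.* We claim that a subsequence of the $x^\nu$ lies in one compact subset of $\Omega$. This is clear if $\Omega=\mathbb R^n$. Otherwise let $D$ denote distance to the complement of $\Omega$, and put

$$K_j=\{p\mid|p|\le c,\ D(p)\ge1/j\}\qquad(j\ge j_0),$$

where $1/j_0<D(\xi)$. We may assume that $x^\nu(\tau)\in K_{j_0}$ for all $\nu$. Let $t_j^\nu$ be the least $t\in[0,\tau]$ such that $x^\nu([t,\tau])\subset K_j$, and consider the stopped arcs

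$$x_j^\nu(t)=x^\nu(\max\{t,t_j^\nu\}).$$

For fixed $j$, their derivatives are equi-integrable by (5.2). Apply the Dunford-Pettis and Arzelà-Ascoli theorems and pass to a diagonal subsequence. We may then assume, for every $j$, that $t_j^\nu\to t_j$ and that $x_j^\nu\to x_j$ both weakly and uniformly.

Suppose the claim is false. Then for each $j$ we have $t_j^\nu>0$ for all large $\nu$, and hence $D(x^\nu(t_j^\nu))=1/j$. It follows that $D(x_j(t_j))=1/j$. Also $t_j<\tau$, because $x_j(\tau)=\xi$.

The times $t_j$ are nonincreasing, with a limit $t_\infty$. On $(t_j,\tau]$ the arc $x_j$ is the pointwise limit of $x^\nu$. These arcs therefore fit together into a function $x$ on $(t_\infty,\tau]$. By weak lower semicontinuity,

$$\int_t^\tau\big(|\dot x|+L_+(x,\dot x)\big)\,ds\le c\quad\text{for every }t>t_\infty.$$

Thus $x$ extends to an admissible arc on $[t_\infty,\tau]$. But $D(x(t_\infty))=\lim_jD(x_j(t_j))=0$, contrary to (B1). This proves the claim.

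*Step 3: a minimizing arc.* By the claim and (5.2), a subsequence of the $x^\nu$ converges weakly to an arc $x$ in $\Omega$ with $x(\tau)=\xi$. Lower semicontinuity gives $J_\tau(x)-\langle\xi,\eta\rangle\le m$. In view of (5.1), we have $\Phi(x)=m$ and $\Gamma_x=0$ a.e. The latter means that

$$\dot x(t)\in\partial_yH(x(t),y(t))\quad\text{for a.e. }t. \tag{5.3}$$

*Step 4: the adjoint inclusion.* Let $\mathcal W$ be the set of measurable selections of $t\mapsto-\tilde\partial_xH(x(t),y(t))$. It is nonempty, convex and weakly compact in $\mathcal L^2_n[0,\tau]$. Let $Z$ be the convex set of arcs $z$ with $x(0)+z(0)\in\operatorname{dom}g$. On $Z\times\mathcal W$ define

$$\Psi(z,w)=g(x(0)+z(0))-g(x(0))-\langle z(\tau),\eta\rangle+\int_0^\tau\big[\langle y,\dot z\rangle+\langle w,z\rangle\big]\,dt.$$

For $z\in Z$ and small $\lambda>0$, the arc $x+\lambda z$ lies in $\Omega$, so $\Phi(x+\lambda z)\ge\Phi(x)$. Divide the difference by $\lambda$, use convexity of $g$, and let $\lambda\searrow0$. The directional derivative of $-H(\cdot,y(t))$ is the support function of its subdifferential. Dominated convergence and measurable selection therefore give

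$$\max_{w\in\mathcal W}\Psi(z,w)\ge0\quad\text{for all }z\in Z.$$

The function $\Psi$ is convex in $z$. It is affine and weakly continuous in $w$, which ranges over a weakly compact convex set. Under these conditions Fan's minimax theorem [16] gives $\inf_z\max_w\Psi=\max_w\inf_z\Psi$. So one $w\in\mathcal W$ satisfies $\Psi(z,w)\ge0$ for all $z\in Z$.

Put $y_1(t)=\eta-\int_t^\tau w\,ds$. After integration by parts, the last inequality becomes

$$0\le g(x(0)+z(0))-g(x(0))-\langle z(0),y_1(0)\rangle+\int_0^\tau\langle y-y_1,\dot z\rangle\,dt.$$

Since $z(0)$ and $\dot z$ vary independently, $y=y_1$ a.e. and $y_1(0)\in\partial g(x(0))$. Together with (5.3) and $\dot y_1=w$, this shows that $(x,y_1)$ is a characteristic ending at $(\xi,\eta)$. ∎

**Proof of Theorem 2.2.** Assume (B1) and (B2). The case $\tau=0$ is trivial, and Lemma 3.1 gives $M_\tau\subset\operatorname{gph}\partial V_\tau$. Now let $\tau>0$ and $\eta\in\partial V_\tau(\xi)$. Then $V_\tau$ is proper and $\eta\in\partial(\operatorname{cl}V_\tau)(\xi)$. Moreover $\xi$ is the endpoint of an admissible arc, so $\xi\in\Omega$. Proposition 5.1 gives $(\xi,\eta)\in M_\tau$. The same argument applies to $L^-$.

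For the converse we use a special cost function. Given a nonempty convex set $C$ and a point $a\in\operatorname{cl}C\setminus\operatorname{int}C$, choose a unit vector $e$ with $\langle e,p-a\rangle\le0$ for all $p\in C$. Define

$$h(a+se)=-\sqrt s\ \text{ for }0\le s\le1,\qquad h=\infty\ \text{ elsewhere}.$$

This function is proper, lsc and convex, and $h^*$ is finite. Its domain meets $\operatorname{cl}C$ only at $a$, where its slope is $-\infty$. Hence

$$\partial h(p)=\emptyset\quad\text{for every }p\in\operatorname{cl}C. \tag{5.4}$$

A proper convex function has a subgradient somewhere. To contradict (2.3), it thus suffices to find $g$ and $\tau>0$ such that $V_\tau$ is proper and $M_\tau=\emptyset$.

*Suppose (B1) fails.* After restricting an arc, and reversing time if necessary, we have an admissible arc on $[0,\tau]$ that starts at a point $a\in\operatorname{cl}X\setminus\Omega$. Decreasing $\tau$, we may assume that there is also an admissible dual arc $y$ on $[0,\tau]$.

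Take $g=h$, formed with $C=X$. Then $V_\tau\not\equiv\infty$. Since $g^*$ is finite, $\tilde J_\tau(y)<\infty$, and (3.2) provides an affine minorant of $V_\tau$. Thus $V_\tau$ is proper. A characteristic would have to start with $x(0)\in\operatorname{cl}X$, so (5.4) shows that there is none.

*Suppose (B2) fails.* Then there are dual arcs $y^\nu$ of bounded size on a fixed interval, and times $t^\nu$, such that $y^\nu(t^\nu)\to a\in\operatorname{cl}Y\setminus\tilde\Omega$. Passing to a subsequence, and reversing time if necessary, we may assume that the $t^\nu$ lie in the first half of the interval. By translation, restriction and a further subsequence, we obtain dual arcs on a fixed interval $[0,\tau]$ with

$$y^\nu(0)\to a,\qquad y^\nu(\tau)\to\eta,\qquad\int_0^\tau\tilde L(y^\nu,\dot y^\nu)\,dt\le c.$$

We take $\tau$ small enough that $L$ has an admissible arc on $[0,\tau]$.

Let $g=h^*$, where $h$ is formed with $C=Y$. Since $g$ is finite, $V_\tau\not\equiv\infty$. Since $h(a)=0$, we have $g\ge\langle\cdot,a\rangle$. Fenchel's inequality then gives, for every arc $x$,

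$$J_\tau(x)\ge\langle x(0),a\rangle+\langle x(\tau),y^\nu(\tau)\rangle-\langle x(0),y^\nu(0)\rangle-c.$$

In the limit, $V_\tau\ge\langle\cdot,\eta\rangle-c$, so $V_\tau$ is proper. A characteristic would have $y(0)\in\operatorname{cl}Y$ and $x(0)\in\partial h(y(0))$. Again (5.4) shows that there is none. ∎

## 6. Value Function Duality and Lifespan

**Proof of Theorem 2.4.** If $0<\tau<T$, then neither $J_\tau$ nor $\tilde J_\tau$ is identically $\infty$, and (3.2) shows that $V_\tau$ and $\tilde V_\tau$ are proper. If $V_\tau$ is proper, it has a subgradient, so $M_\tau\ne\emptyset$ by Theorem 2.2. If $M_\tau\ne\emptyset$, a characteristic on $[0,\tau]$ can be prolonged, and Lemma 3.1 gives $\tau<T$. This proves (2.5).

Now let $L$ avoid the boundary uniformly, and let $0<\tau<T$. Proposition 5.1 and Lemma 3.1 give

$$\operatorname{gph}\partial(\operatorname{cl}V_\tau)\subset M_\tau\subset\operatorname{gph}\partial V_\tau\subset\operatorname{gph}\partial(\operatorname{cl}V_\tau).$$

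The hypotheses are now symmetric in $L$ and $\tilde L$. The characteristics for $(g^*,\tilde L)$ are those for $(g,L)$ with the components interchanged. Hence $\partial(\operatorname{cl}\tilde V_\tau)$ is the inverse of $\partial(\operatorname{cl}V_\tau)$.

The proper, lsc, convex functions $\operatorname{cl}V_\tau$ and $\tilde V_\tau^*$ therefore have the same subgradient mapping, so they differ by a constant [11; Theorem 24.9]. At any $(\xi,\eta)\in M_\tau$, Lemma 3.1 gives $V_\tau(\xi)+\tilde V_\tau(\eta)=\langle\xi,\eta\rangle$. The constant is thus zero.

For epi-continuity, let $\tau^\nu\to\tau$, and put $f^\nu=\operatorname{cl}V_{\tau^\nu}$ and $f=\operatorname{cl}V_\tau$. Given $(\xi,\eta)\in\operatorname{gph}\partial f$, prolong a characteristic $(x,y)$ ending there. By Lemma 3.1,

$$y(\tau^\nu)\in\partial f^\nu(x(\tau^\nu))\ \text{ for large }\nu,\qquad f^\nu(x(\tau^\nu))\to f(\xi).$$

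It follows that the lower epi-limit of $f^\nu$ majorizes $f(\xi)+\langle\eta,\cdot-\xi\rangle$. The supremum of these affine functions is $f$.

It follows also that the upper epi-limit is at most $f$ on $\operatorname{dom}\partial f$, which includes $\operatorname{ri}\operatorname{dom}f$. The upper epi-limit is lsc, and $f$ is recovered from its values on $\operatorname{ri}\operatorname{dom}f$ by limits along segments. So this inequality holds everywhere, and $f^\nu$ epi-converges to $f$. The argument for $\tilde V$ is symmetric. ∎

**Proof of Theorem 2.5.** Since $X=Y=\mathbb R^n$, both Lagrangians avoid the boundary uniformly. Theorems 2.2, 2.3 and 2.4 therefore apply. (The proof of Theorem 2.3 in §7 does not use the present theorem.) Every point of $\operatorname{gph}\partial g$ starts a characteristic. Hence $T>0$, and the preceding proof of epi-continuity works at $\tau=0$ as well.

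It remains to prove lower semicontinuity and attainment for $0<\tau<T$. The dual component of a characteristic on $[0,\tau]$ satisfies (3.4), by (3.2). Suppose $(\operatorname{cl}V_\tau)(\xi)<\infty$, and choose arcs with $x^\nu(\tau)\to\xi$ and $J_\tau(x^\nu)\to(\operatorname{cl}V_\tau)(\xi)$. Lemma 3.4 gives $N(x^\nu)\le c$ for some $c$.

Apply (3.3) with $\tilde K=\{0\}$ and arbitrary $\rho>0$. For every measurable $E\subset[0,\tau]$ we get

$$\int_E|\dot x^\nu|\,dt\le\rho^{-1}\big(c+C_\rho|E|\big).$$

The derivatives are thus equi-integrable. A weak cluster point $x$ has $x(\tau)=\xi$ and $J_\tau(x)\le(\operatorname{cl}V_\tau)(\xi)$. So $V_\tau=\operatorname{cl}V_\tau$, and the infimum is attained. The same holds for $\tilde V_\tau$ by symmetry. ∎

**Proof of Corollary 2.6.** Under (a), $M_\tau$ is nonempty for all $g$ and $\tau$. Taking $g$ to be the indicator of $\{a\}$ produces the primal arc required in (b). Taking $g=\langle\cdot,a\rangle$ produces the dual arc.

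Under (b), the convex sets $X$ and $Y$ are dense, so both equal $\mathbb R^n$ and $H$ is finite. Since $\operatorname{dom}g$ and $\operatorname{dom}g^*$ are nonempty, $T=\infty$. Theorem 2.5 now gives (a) and the final assertion. ∎

Three examples show the range of these statements.

**Example 6.1** (global propagation without linear growth). On $\mathbb R^2\times\mathbb R^2$, let $L(x,v)=\frac12|v|^2$ if $v_2\ge e^{x_1}$, and $L=\infty$ otherwise. From any point there are admissible arcs of every length, obtained by keeping $x_1$ constant. Constant dual arcs are admissible because $\tilde L(y,0)\le\frac12|y|^2$. Corollary 2.6 therefore applies. Yet $\operatorname{dist}(0,\operatorname{dom}L(x,\cdot))=e^{x_1}$, so (1.3) fails.

**Example 6.2** (finite lifespan). For $n=1$, let $L(x,v)=\frac12v^2$ if $v\ge1+x^2$, and $L=\infty$ otherwise. Then $H$ is finite, and constant dual arcs are admissible. An admissible arc of length $\tau$ starts at $a$ exactly when $\tau<\pi/2-\arctan a$. Hence

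$$T=\pi/2-\arctan(\inf\operatorname{dom}g)\le\pi.$$

Formula (2.3) holds at all times, and both of its sides become empty at time $T$.

**Example 6.3** (a noncoercive Lagrangian). On $\mathbb R^2\times\mathbb R^2$, let $L(x,v)=-2\sqrt{v_1}$ if $v_1\ge0$ and $v_2=x_1$, and $L=\infty$ otherwise. Then $X=\mathbb R^2$, while

$$\tilde L(y,w)=1/|y_1|\ \text{ if }y_1<0\text{ and }w=(-y_2,0),\qquad\tilde L=\infty\ \text{ otherwise}.$$

On a dual arc over $[0,\tau]$ of size at most $c$, the component $y_1$ is affine with slope at most $c$ in absolute value. If $|y_1|$ takes the value $r$, then $\int_0^{\tau/2}(r+cs)^{-1}ds\le c$. This bounds $r$ away from zero, so both Lagrangians avoid the boundary uniformly.

Let $g$ be the indicator of the origin, so that $T=\infty$. Along admissible arcs from the origin, $x_1$ is nondecreasing and $x_2(\tau)=\int_0^\tau x_1\,dt$. Hence $V_\tau(1,0)=\infty$, whereas $V_\tau(1,\varepsilon)\le0$ for $0<\varepsilon\le\tau/2$. Thus (2.3) can hold even though $V_\tau$ is not lsc.

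## 7. The Hamilton-Jacobi Equation

The first two parts of the following proof adapt the computation in [1; §7]. The last part needs a different argument, because $V$ need not be lsc and $\tau$ may equal $T$.

**Proof of Theorem 2.3.** Suppose first that $\eta\in\partial V_\tau(\xi)$. By Theorem 2.2, a characteristic $(x,y)$ passes through $(\xi,\eta)$ at time $\tau$. It can be prolonged within $\Omega\times\tilde\Omega$, and it is Lipschitz continuous. Along it, $L(x,\dot x)=\langle\dot x,y\rangle-H(x,y)$. Lemma 3.1 and continuity of $H$ therefore give

$$V(t,x(t))=V(\tau,\xi)+\langle x(t)-\xi,\eta\rangle-(t-\tau)H(\xi,\eta)+o(|t-\tau|). \tag{7.1}$$

Combining this with $y(t)\in\partial V_t(x(t))$, we obtain

$$V(t,\xi')\ge V(\tau,\xi)+\langle\xi'-\xi,\eta\rangle-(t-\tau)H(\xi,\eta)+\langle\xi'-x(t),y(t)-\eta\rangle+o(|t-\tau|).$$

The last inner product is of second order in $|t-\tau|+|\xi'-\xi|$. Hence $(-H(\xi,\eta),\eta)\in\hat\partial V(\tau,\xi)$.

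Next suppose that $(\sigma,\eta)\in\hat\partial V(\tau,\xi)$. Then $\eta\in\hat\partial V_\tau(\xi)$, so $\eta\in\partial V_\tau(\xi)$ by convexity, and (7.1) is available. Compare (7.1) with the inequality defining $(\sigma,\eta)$, evaluated at $(t,x(t))$. This gives

$$-(t-\tau)\big(\sigma+H(\xi,\eta)\big)\ge o(|t-\tau|)$$

for $t$ on both sides of $\tau$. Thus $\sigma=-H(\xi,\eta)$, and the second equivalence in (2.4) is proved.

Since $\hat\partial V\subset\partial V$, it remains to consider $(\sigma,\eta)\in\partial V(\tau,\xi)$. By what has just been shown, there are $(\tau^\nu,\xi^\nu,\eta^\nu)\to(\tau,\xi,\eta)$ with

$$V(\tau^\nu,\xi^\nu)\to V(\tau,\xi),\qquad\eta^\nu\in\partial V_{\tau^\nu}(\xi^\nu),\qquad-H(\xi^\nu,\eta^\nu)\to\sigma.$$

Let $x$ be any arc with $J_\tau(x)<\infty$. By (B1) and Lemma 3.2(a), it can be prolonged admissibly beyond $\tau$. For large $\nu$,

$$J_{\tau^\nu}(x)\ge V(\tau^\nu,x(\tau^\nu))\ge V(\tau^\nu,\xi^\nu)+\langle\eta^\nu,x(\tau^\nu)-\xi^\nu\rangle.$$

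In the limit, $J_\tau(x)\ge V(\tau,\xi)+\langle\eta,x(\tau)-\xi\rangle$. As $x$ was arbitrary, $\eta\in\partial V_\tau(\xi)$. Theorem 2.2 then places $(\xi,\eta)$ in $M_\tau\subset\Omega\times\tilde\Omega$, where $H$ is continuous. Therefore $\sigma=-H(\xi,\eta)$. ∎

## References

1. R. T. Rockafellar and P. R. Wolenski, "Convexity and duality in Hamilton-Jacobi theory," IIASA Interim Report IR-98-057, 1998. Journal version: "Convexity in Hamilton-Jacobi theory I: Dynamics and duality," SIAM J. Control Optim. 39 (2000), 1323–1350. Theorem numbers refer to the report.
2. R. T. Rockafellar, "Conjugate convex functions in optimal control and the calculus of variations," J. Math. Anal. Appl. 32 (1970), 174–222.
3. R. T. Rockafellar, "Generalized Hamiltonian equations for convex problems of Lagrange," Pacific J. Math. 33 (1970), 411–427.
4. R. T. Rockafellar, "Existence and duality theorems for convex problems of Bolza," Trans. Amer. Math. Soc. 159 (1971), 1–40.
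5. R. T. Rockafellar, "Semigroups of convex bifunctions generated by Lagrange problems in the calculus of variations," Math. Scand. 36 (1975), 137–158.
6. G. N. Galbraith, "Extended Hamilton-Jacobi characterization of value functions in optimal control," SIAM J. Control Optim. 39 (2000), 281–305.
7. R. T. Rockafellar, "State constraints in convex control problems of Bolza," SIAM J. Control 10 (1972), 691–715.
8. T. Pennanen and A.-P. Perkkiö, "Duality in convex problems of Bolza over functions of bounded variation," SIAM J. Control Optim. 52 (2014), 1481–1498.
9. C. Hermosilla and P. R. Wolenski, "A characteristic method for fully convex Bolza problems over arcs of bounded variation," SIAM J. Control Optim. 57 (2019), 2873–2901.
10. S. Álvarez, J. Deride and C. Hermosilla, "On the value function of convex Bolza problems governed by stochastic difference equations," arXiv:2601.05207, 2026.
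11. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
12. R. T. Rockafellar and R. J-B Wets, *Variational Analysis*, Springer-Verlag, 1998.
13. J.-P. Aubin and A. Cellina, *Differential Inclusions*, Springer-Verlag, 1984.
14. W. B. Gordon, "Conservative dynamical systems involving strong forces," Trans. Amer. Math. Soc. 204 (1975), 113–135.
15. I. Ekeland and R. Temam, *Convex Analysis and Variational Problems*, North-Holland, 1976.
16. K. Fan, "Minimax theorems," Proc. Nat. Acad. Sci. U.S.A. 39 (1953), 42–47.
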